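# Tight Approximation Ratios for Ranking Reductions in Knapsack Constrained Submodular List Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policies that learn to imitate greedy submodular maximization through a weighted all-pairs ranking loss. The known guarantee for this method subtracts an uncontrolled "convex optimization gap". We determine what fraction of the optimal reward remains when data and model capacity are unlimited. For lists of $k$ out of $n$ items, the fraction is $\Theta(\sqrt{k/n})$ for the logistic loss, $\Theta((k/n)^{5/8})$ for the squared hinge, and $\Theta(\frac kn\log^{3/2}\frac{2n}{k})$ for the exponential loss. All three follow from one formula. The hinge loss guarantees only $\Theta(k/n)$. For a single selection we find exact ratios and an optimal convex loss.

## 1. Introduction

Summarizers, recommenders and motion planners all select a few items from a large pool under a budget. The reward is often monotone submodular, so greedy selection is within a factor $1-1/e$ of optimal. When the reward is available only during training, one can learn to make the greedy choices (Streeter & Golovin, 2008; Dey et al., 2012; Ross et al., 2013).

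Zhou et al. (2013) extend this approach to knapsack constraints. Their implementation learns a score for each item. Every pair of items becomes a ranking example, weighted by the difference in normalized benefit and charged a hinge loss. This is a convex version of the Weighted All Pairs reduction (Beygelzimer et al., 2005). Their guarantee subtracts a gap $\mathcal G$ between the convex loss and the true cost. They expect $\mathcal G$ to be small on nearly realizable problems, but do not bound it there.

We ask: *if the ranking loss is minimized perfectly, over all score functions, how good must the resulting list be?*

Earlier work shows that perfect minimization can misorder items. Convex pairwise losses are inconsistent for ranking (Duchi et al., 2013) and for multi-label ranking (Gao & Zhou, 2011), and the multiclass pairwise hinge ties unequal classes (Wang & Scott, 2020). Pointwise losses can be consistent (Dembczyński et al., 2012), although pairwise losses often do better in practice (Wu et al., 2021). These results do not say how much reward a misordering can cost. Gölz et al. (2025) study a related worst-case ratio for preference learning, where the comparisons carry only partial information about utilities. Here the pair weights determine the best item, so the whole loss is due to the surrogate.

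In this paper we give matching upper and lower bounds for the standard ranking losses. To our knowledge, these are the first approximation ratios for this reduction. The order of the ratio is determined by how fast the slope of the loss grows on misranked pairs. The same quantity is the fraction of atypical training examples needed to ruin the list.

## 2. Background

Let $S$ be a set of $n$ items with lengths $\ell(s)\ge1$, and let $W$ be the budget. Let $k\le n$ be a positive integer such that $\ell(s)\le W/k$ for every $s$. A cardinality constraint is the case of unit lengths and $W=k$.

A reward $f:2^S\to[0,1]$ is monotone and submodular, with $f(\emptyset)=0$. The normalized benefit of appending $s$ to a list $L$ is
$$b_s=\frac{f(L\oplus s)-f(L)}{\ell(s)}.$$

The observable features need not determine the reward, so $f$ is random given the features. Unrestricted score functions treat different contexts separately. We therefore fix one context, and our guarantees can then be averaged over contexts. Write
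$$F(L)=\mathbb E f(L),\qquad F^*=\max_{\ell(L)\le W}F(L).$$
No policy that respects the budget earns more than $F^*$.

## 3. List Prediction by Pairwise Ranking

### 3.1. Reduction to Ranking

A *loss* is a convex nonincreasing function $\varphi:\mathbb R\to[0,\infty)$ with $\inf\varphi=0$ and a negative derivative at $0$. We scale it so that $\varphi'(0)=-1$, and write $g=-\varphi'$. The hinge is $\varphi(u)=(1-u)_+$. The other standard examples are:

- the smoothed hinge, $g(u)=\min\{1,(1-u)_+\}$;
- the logistic loss, $g(u)=2/(1+e^u)$;
- the squared hinge, $g(u)=(1-u)_+$;
- the exponential loss, $g(u)=e^{-u}$.

At a partial list $L$, the risk of a score vector $h\in\mathbb R^S$ is
$$R(h)=\mathbb E\sum_{i,j\in S}(b_i-b_j)_+\,\varphi(h_i-h_j).$$
Zhou et al. also weight each position by a function of the lengths in the predicted list. This only rescales $R$.

The infimum of $R$ need not be attained. Call $s$ *selectable* if
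$$\inf\{R(h):h_s=\max_jh_j\}=\inf R.$$
Once the excess risk is small enough, only selectable items can have the top score.

### 3.2. Algorithm

We analyze the limit in which the ranking problem is solved at every list the policy visits.

> **Algorithm 1.** Start with $L$ empty. While $\ell(L)<W$, form the risk $R$ at $L$ and append a selectable item.

As in Zhou et al., the last item may overflow the budget. For $k\ge2$, dropping it costs at most a factor of two in our guarantees. Our hard instances have unit lengths and never overflow.

Let $\alpha_\varphi(n,k)$ be the infimum of $F(L)/F^*$ over all instances and all runs of Algorithm 1. For comparison, a uniformly random list of $k$ unit-length items achieves $k/n$.

### 3.3. Theoretical Guarantees

For a differentiable loss, let $t>0$ be the unique solution of $t^3g(-t)=n/k$, and define
$$\rho(n,k)=\frac kn\,t^{3/2}=\sqrt{\frac{k}{n\,g(-t)}}.$$

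**Theorem 1.** *Let $\varphi$ be a differentiable loss such that $g(u)$ decays at least exponentially as $u\to+\infty$. Then*
$$\alpha_\varphi(n,k)=\Theta(\rho(n,k)),$$
*with constants depending only on $\varphi$. The upper bound holds however ties are broken.*

Steeper penalties on misranked pairs therefore give worse lists. For example, the loss $(1-u)_+^q/q$ with $q>1$ has ratio $\Theta((k/n)^{(2q+1)/(2q+4)})$. The exponent tends to $1/2$ as $q\to1$, but the hinge itself behaves differently.

**Theorem 2.** *For the hinge loss, $1-e^{-k/n}\le\alpha_\varphi(n,k)\le 2k/n$.*

The kink in the hinge lets poor items tie with the best ones. Breaking these ties badly costs arbitrarily little risk, so no bound on surrogate regret can exclude it.

#### 3.3.1. Lipschitz Loss Functions

For losses with bounded slope we can identify the leading constant, with no assumption on the decay of $g$.

**Theorem 3.** *Let $\varphi$ be a differentiable loss and let $B=\sup g\ge1$. If $B<\infty$, then as $k/n\to0$,*
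$$\alpha_\varphi(n,k)=(2+o(1))\sqrt{\frac{k}{Bn}}.$$
*If $B=\infty$, then $\alpha_\varphi(n,k)=o(\sqrt{k/n})$.*

The smoothed hinge has $B=1$ and thus the best constant. Its guarantee extends to imperfect scores, with excess risk taking the place of $\mathcal G$.

**Corollary 1.** *Use the smoothed hinge, and let $k<n$. Suppose that step $i$ appends a top item $s_i$ of an arbitrary score vector with excess risk $\Delta_i=R(h)-\inf R$. With $\gamma=(1+\frac12\sqrt{n/k})^{-1}$,*
$$F(L)\ge(1-e^{-\gamma})F^*-\frac1k\sum_i\ell(s_i)\sqrt{6n\Delta_i}.$$

#### 3.3.2. A Single Selection

With unit lengths and $W=1$, the problem is cost-sensitive classification, and we obtain exact values.

**Theorem 4.** *For a single selection among $n\ge2$ items, the worst-case ratio is exactly*
$$\frac2n\ \text{ (hinge)},\qquad \sqrt{\frac2n}\ \text{ (logistic)},\qquad \frac{2\sqrt n+3}{(\sqrt n+1)^2}\ \text{ (smoothed hinge)}.$$
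*No loss, differentiable or not, has a larger ratio than the smoothed hinge.*

## 4. Application to Document Summarization

### 4.1. ROUGE Rewards

All our hard instances use rewards
$$f_A(L)=\min\{|L\cap A|,k\}/k$$
for a random set $A$. These are ROUGE unigram recall scores. Give each possible $A$ its own word, place that word once in each sentence of $A$, and pad the sentences to equal length. The reference summary for $A$ consists of $k$ copies of its word.

Suppose that a fixed set $O$ of $k$ sentences is usually the right summary, so that $A=O$ with probability $1-\eta$.

**Corollary 2.** *Let $\varphi$ be as in Theorem 1. There are constants $c,C>0$ such that the following hold for sufficiently small $k/n$.*

1. *If $\eta\le c\rho(n,k)$, every run selects at least half of $O$.*
2. *For some distribution with $\eta\le C\rho(n,k)$, no run selects any sentence of $O$.*

In the second case, one policy is exactly right on all but a vanishing fraction of examples. Yet $F(L)\le\eta$, while $F^*\ge1-\eta$. A bound of the form $F(L)\ge(1-1/e)F^*-\mathcal G$ then needs $\mathcal G\ge1-1/e-2\eta$.

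### 4.2. Results

| Loss | List ratio as $k/n\to0$ |
|---|---|
| Smoothed hinge | $(1+o(1))\,2\sqrt{k/n}$ |
| Logistic | $(1+o(1))\sqrt{2k/n}$ |
| Squared hinge | $\Theta((k/n)^{5/8})$ |
| Exponential | $\Theta((k/n)\log^{3/2}(n/k))$ |
| Hinge, arbitrary ties | $\Theta(k/n)$ |

*Table 1. Worst-case fraction of the optimal reward.*

These are worst-case ratios, and we make no claim about natural corpora. In the same limit, least-squares regression on the benefits recovers greedy selection for $F$ and keeps the ratio $1-1/e$.

## Appendix - Proofs of Theoretical Results

### Preliminaries

At a fixed partial list, define
$$p_i=\mathbb Eb_i,\qquad w_{ij}=\mathbb E(b_i-b_j)_+=p_i-\mathbb E\min\{b_i,b_j\}.$$
Thus $w_{ij}-w_{ji}=p_i-p_j$. Let $P_k$ be the mean of the $k$ largest $p_i$. The first lemma is the usual greedy recursion, as in Lemma 2 of Zhou et al.

**Lemma 1.** *Let $0<\gamma\le1$ and $\epsilon_i\ge0$. If the item $s_i$ appended at step $i$ satisfies $p_{s_i}\ge\gamma P_k-\epsilon_i$, then*
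$$F(L)\ge(1-e^{-\gamma\ell(L)/W})F^*-\sum_i\ell(s_i)\epsilon_i.$$

*Proof.* Let $L^*$ be optimal, and let $d_i$ be $F^*$ minus the expected reward after step $i$. Monotonicity and submodularity give
$$d_{i-1}\le\sum_{s\in L^*}\ell(s)p_s\le WP_k.$$
The last step holds because the weights $\ell(s)/W$ are at most $1/k$ and sum to at most one. Hence $d_i\le(1-\gamma\ell(s_i)/W)d_{i-1}+\ell(s_i)\epsilon_i$. Expanding the recursion proves the claim. ∎

The next lemma lets us work with exact minimizers. For $C\subseteq S$, let $R_C$ be the risk restricted to pairs in $C$.

**Lemma 2.** *Let item $1$ be selectable. Draw an arc $i\to j$ when $w_{ij}>0$, and let $C$ consist of $1$ and all items with a path to $1$. Then $1$ has the top score in some minimizer of $R_C$, and $p_j\le p_1$ for all $j\notin C$.*

*Proof.* Take a minimizing sequence with $h_1=\max_jh_j=0$. Since $\varphi(u)\to\infty$ as $u\to-\infty$, the difference $h_i-h_j$ is bounded below along every arc. The scores on $C$ are therefore bounded, and a subsequence converges on $C$.

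For $j\notin C$ and $i\in C$ we have $w_{ji}=0$. In particular, $p_j\le p_1$. Shifting all scores outside $C$ toward $-\infty$ shows that $\inf R=\inf R_C+\inf R_{S\setminus C}$. Since $R\ge R_C+R_{S\setminus C}$, the limit minimizes $R_C$. ∎

Define the *force* on $i$ from $j$ by
$$\Phi_{ij}=w_{ij}g(h_i-h_j)-w_{ji}g(h_j-h_i)=-\Phi_{ji}.$$
A vector $h$ minimizes $R$ exactly when it is *balanced*, meaning that $\sum_j\Phi_{ij}=0$ for every $i$. For nondifferentiable losses, this is understood with a suitable choice of negative subgradient $g$ for each ordered pair.

In Lemmas 3–5, item $1$ has the top score, and
$$y_j=g(h_1-h_j)\le1,\qquad y'_j=g(h_j-h_1)\ge1.$$

**Lemma 3.**

*(a) If $h_i\ge h_j$ and $g(h_i-h_j)\le\theta\le1$, then $\Phi_{ij}\le\theta(p_i-p_j)$.*

*(b) If $\varphi$ is differentiable, then $\Phi_{ij}\ge p_iy_j-p_jy'_j$ for all $i,j$.*

*(c) If $h$ is balanced, then $\sum_jp_j\le np_1$.*

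*Proof.* For (a), use $g(h_i-h_j)\le\theta\le g(h_j-h_i)$. For (b), monotonicity of $g$ gives
$$\Phi_{ij}\ge w_{ij}y_j-w_{ji}y'_j=p_iy_j-p_jy'_j+(y'_j-y_j)\,\mathbb E\min\{b_i,b_j\}.$$
For (c), sum (a) over $j$ with $i=1$ and $\theta=1$. ∎

The next lemma is the main step. If the top item is much worse than some other items, a large force must cross many consecutive score levels. We show that $n$ items can carry that force only so far.

**Lemma 4.** *Let $\varphi$ be as in Theorem 1, and let $h$ be balanced. Let $O$ be a set of $k$ items other than $1$, with mean expected benefit $P$. Then $p_1\ge c\rho(n,k)P$, where $c>0$ depends only on $\varphi$.*

*Proof.* Rescale the benefits so that $P=1$, and put $r=p_1$. Lemma 3(c) gives $r\ge k/n$. Since $\rho\le1$, we may assume $r\le1/2$.

By exponential decay, there is $\omega>0$ with $g(u\omega)\le2^{-u}$ for all integers $u\ge0$. Let $T=\lfloor t/(2\omega)\rfloor$. If $T=0$, then $t<2\omega$ and the bound $r\ge k/n$ suffices. Otherwise $T\ge t/(4\omega)$, so it is enough to prove
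$$r\ge\rho/\sqrt8\quad\text{or}\quad r\ge T^{3/2}k/(14n).\tag{1}$$
We may assume that
$$g(-t)\,nr\le\frac{k}{8r},\qquad n2^{-T}\le\frac{k}{8r}.\tag{2}$$
Indeed, failure of the first inequality gives $r>\rho/\sqrt8$. Failure of the second gives the other alternative in (1), since $2^T\ge T^{3/2}$.

*The force across each level is large.* Let $V=S\setminus O$. Apply Lemma 3(a) to the balance of item $1$, with $\theta=1$ on $O$ and $\theta=y_j$ on $V$. This gives
$$\sum_{j\in V}y_j\ge\frac{k(1-r)}r\ge\frac k{2r}.$$
Give $j\in V$ the level $\lambda_j=\lfloor(h_1-h_j)/\omega\rfloor$. For an integer $u$ with $T\le u<2T$, let $U=\{j\in V:\lambda_j\le u\}$. Items in $U$ have $y'_j\le g(-t)$, and items in $V\setminus U$ have $y_j\le2^{-T}$. Sum the balance equations over $U$, and apply Lemma 3(b), Lemma 3(c) and (2):
$$\sum_{i\in U,\,j\in V\setminus U}\Phi_{ij}=\sum_{o\in O,\,i\in U}\Phi_{oi}\ge k\Big(\frac k{2r}-n2^{-T}-g(-t)nr\Big)\ge\frac{k^2}{4r}.$$
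For $i\in U$ and $j\in V\setminus U$, we have $h_i-h_j\ge(\lambda_j-\lambda_i-1)\omega\ge0$. Lemma 3(a) therefore applies with $\theta_{ij}=2^{-(\lambda_j-\lambda_i-1)}$, and
$$\sum_{i\in U,\,j\in V\setminus U}\theta_{ij}(p_i-p_j)\ge\frac{k^2}{4r}.\tag{3}$$

*These inequalities telescope.* Put $K_u(j)=2^{-|u-\lambda_j|}$, and define
$$N_u=\sum_{j\in V}p_jK_u(j),\qquad M_u=\sum_{j\in V}(r+p_j)K_u(j),\qquad x_u=\frac{N_u}{M_u}\in[0,1].$$
The expression $K_u(i)K_{u+1}(j)-K_{u+1}(i)K_u(j)$ is antisymmetric in $i,j$. It vanishes when both items lie in $U$ or both lie outside. It equals $\frac34\theta_{ij}$ when $i\in U$ and $j\notin U$. By (3),
$$(x_u-x_{u+1})M_uM_{u+1}=\frac{3r}4\sum_{i\in U,\,j\in V\setminus U}\theta_{ij}(p_i-p_j)\ge\frac{3k^2}{16}.$$
The $T$ differences $x_u-x_{u+1}$ are thus positive, and they sum to at most one. Also,
$$\sum_{u\in\mathbb Z}M_u=3\sum_{j\in V}(r+p_j)\le6nr.$$
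Take cube roots, sum over $T\le u<2T$, and apply Hölder's inequality. We obtain $3T^3k^2/16\le(6nr)^2$, which implies (1). ∎

For sharp constants we use a weighted sum of the balance equations.

**Lemma 5.** *Let $\varphi$ be differentiable, and let $h$ be any score vector with item $1$ on top. Let $O$ be a set of $k$ other items, with mean expected benefit $P$. Let $J$ be the remaining $m=n-k-1$ items. Suppose that $z\in\mathbb R^S$ equals a constant $z_O$ on $O$, and that on $J$ it is a nondecreasing function of the score with values in $[z_O,z_1]$. With $Z=\sum_{j\in J}z_j$,*
$$\begin{aligned}-\langle z,\nabla R(h)\rangle\le{}&k(z_1-z_O)(p_1-P)+\sum_{j\in J}(z_1-z_j)y_j(p_1-p_j)\\&+k\sum_{j\in J}(z_j-z_O)(p_jy'_j-Py_j)+\sum_{j\in J}(mz_j-Z)p_j.\end{aligned}$$

*Proof.* The left side is the sum of $(z_i-z_j)\Phi_{ij}$ over unordered pairs. Pairs inside $O$ contribute zero. Use Lemma 3(a) with $\theta=1$ between $1$ and $O$, and with $\theta=y_j$ between $1$ and $J$. Use Lemma 3(b) between $O$ and $J$. Inside $J$, Lemma 3(a) bounds each term by $(z_i-z_j)(p_i-p_j)$. These last bounds sum to $\sum_{j\in J}(mz_j-Z)p_j$. ∎

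We now construct the hard instances. Take unit lengths and $W=k$. Given integers $T\ge1$ and $m'\ge m\ge1$, partition the items into:

- a set $O$ of $k$ good items and a set $X$ of $k$ decoys;
- layers $J_1,\dots,J_T$, each of size $m+k$;
- a last layer $J_{T+1}$ of size $m'+k$.

The reward is $f_A$, where $A$ is drawn with probability proportional to the following weights, for parameters $q,a>0$.

| Set $A$ | Weight |
|---|---|
| $O$ | $1$ |
| $X$ | $q$ |
| $X\cup J_1\cup\dots\cup J_l$, for each $1\le l\le T$ | $a$ |
| $X\cup J_1\cup\dots\cup J_{T+1}$ | $q$ |

Each layer pushes the next one down. The last layer then pulls on $O$, but it does not pull on $X$.

**Lemma 6.** *Let $\varphi$ be differentiable, choose $\delta>0$ with $g(\delta)=1/2$, and put $\Lambda=k^2(1+1/q)$. Suppose that*
$$am^2>2\Lambda,\qquad km'q\,g(-T\delta)>\Lambda.\tag{4}$$
*Then no run selects an item of $O$, and $F(L)/F^*\le2q+Ta$.*

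*Proof.* Suppose that fewer than k items have been selected, none from $O$, and that some item of $O$ is selectable. Selected items have zero benefit. For the others, $w_{ij}$ is, up to a common factor, the total weight of the sets that contain $i$ but not $j$. We drop this factor.

The set $C$ of Lemma 2 consists of all unselected items. Restrict every class to $C$. We obtain a minimizer with an item of $O$ on top.

Convexity of $\varphi$ gives $R(h\vee h')+R(h\wedge h')\le R(h)+R(h')$. So the coordinatewise maximum of two minimizers is a minimizer (Topkis, 1978). Taking the maximum over all permutations within classes gives a minimizer that is constant on each class and has $O$ on top.

Let $J$ be the union of the layers. For $x\in X$, $o\in O$ and $j\in J$, we have $\Phi_{xo}\ge-1$, $w_{jx}=0$ and $w_{xj}\ge q$. At least one decoy remains, and the balance of each decoy gives
$$q\sum_{j\in J}g(h_X-h_j)\le\sum_{j\in J}\Phi_{xj}\le k.$$
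Since $h_O\ge h_X$ and $w_{oj}=1$, it follows that
$$\sum_{i\in O\cup X,\,j\in J}w_{ij}g(h_i-h_j)\le k^2/q+k^2=\Lambda.\tag{5}$$

Let $H_l=J_l\cup\dots\cup J_{T+1}$. Every arc leaving $H_l$ ends in $O$. Summing the balance equations over $H_l$ gives
$$Q_l:=\sum_{j\in H_l,\,o\in O}w_{jo}g(h_j-h_O)=\sum_{i\notin H_l,\,j\in H_l}w_{ij}g(h_i-h_j).$$
The first expression is nonincreasing in $l$, so (5) implies $Q_l\le Q_1\le\Lambda$. For $l\ge2$, the second expression is at least $am^2g(h_{J_{l-1}}-h_{J_l})$. By (4), this value of $g$ is below $1/2$, so $h_{J_{l-1}}-h_{J_l}>\delta$.

Thus $h_O-h_{J_{T+1}}\ge T\delta$. But then $Q_{T+1}\ge km'q\,g(-T\delta)>\Lambda$, a contradiction.

Finally, a list that avoids $O$ earns nothing when $A=O$, and the other sets have total weight $2q+Ta$. ∎

### Proofs of Main Results

**Proof of Theorem 1.** The quantity
$$\Psi(n,k)=k/\rho(n,k)=nt^{-3/2}=\sqrt{nk\,g(-t)}$$
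is at least $k$. The form $nt^{-3/2}$ shows that it increases with $k$, and the last form shows that it increases with $n$.

Let item $1$ be selectable, and take $C$ from Lemma 2. Apply Lemma 4 within $C$ to those of the $k$ best items that lie in $C\setminus\{1\}$, if there are any. The rest of the $k$ best items have expected benefit at most $p_1$. Hence
$$kP_k\le kp_1+p_1\Psi(n,k)/c,$$
so $p_1=\Omega(\rho)P_k$. Lemma 1 gives $\alpha_\varphi=\Omega(\rho)$.

For the upper bound, let $K$ be a large constant. We may assume $K\rho\le1$, since otherwise the bound is trivial. Since $n/k\ge1$, the value $t$ is bounded below by a positive constant. Thus $T=\lceil t/\delta\rceil=O(t)$ and $Tk/n=O(\rho)=O(1/K)$. Set
$$m=\lfloor n/(4T)\rfloor,\quad m'=n-Tm-(T+3)k,\quad q=K\rho,\quad a=q/T.$$
For large $K$ we have $m\ge n/(8T)$, $m'\ge n/2$ and $\Lambda\le2k^2/q$. Therefore
$$\frac{am^2}{\Lambda}\ge\frac{K^2t^3}{128\,T^3},\qquad \frac{km'q\,g(-T\delta)}{\Lambda}\ge\frac{K^2}4.$$
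Condition (4) holds for large $K$, and Lemma 6 bounds the ratio of every run by $3K\rho$. ∎

**Proof of Theorem 2.** Lemmas 2 and 3(c) give $kP_k\le\sum_jp_j\le np_1$ for any selectable item $1$. Lemma 1 gives the lower bound.

For the upper bound, assume $n>2k$. Partition the items into $O$, $X$ and $J$, of sizes $k$, $k$ and $m=n-2k$. Let $A$ be one of these three sets, with weights $1$, $2k/n$ and $k/n$ respectively.

Suppose that only decoys have been selected and that $x\ge1$ remain. Give score $1$ to $O$ and the remaining decoys, $0$ to $J$, and $-2$ to the selected items. The selected items feel no force. At the kink, choose $g=1$ for pairs from $X$ to $J$, and $g=(k-x)/n$ for pairs from $O$ to $J$. The total forces on a decoy and on a good item are, respectively,
$$k\Big(\frac{2k}n-1\Big)+m\Big(\frac{2k}n-\frac kn\Big)=0,\qquad x\Big(1-\frac{2k}n\Big)+m\Big(\frac{k-x}n-\frac kn\Big)=0.$$
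All forces sum to zero, so the items of $J$ are balanced by symmetry. A decoy is therefore selectable at every step, and $F(X)/F(O)=2k/n$. ∎

**Proof of Theorem 3.** Let $B<\infty$. In Lemma 5, put $D=m+Bk$ and choose
$$z_1=1,\qquad z_j=\frac{y_j}{y_j+D}\ \ (j\in J),\qquad z_O=-\beta,\quad\beta=\frac Z{Bk}.$$
Then $(1-z_j)y_j=Dz_j$. After replacing $y'_j$ by its upper bound $B$, the coefficient of $p_j$ is
$$-Dz_j+Bk(z_j+\beta)+mz_j-Z=0.$$
Hence
$$-\frac{\langle z,\nabla R\rangle}k\le p_1(1+\beta+DB\beta)-P\Big(1+\beta+\sum_{j\in J}(z_j+\beta)y_j\Big).\tag{6}$$
Since $y_j\ge Dz_j$, the sum is at least $kDB\beta^2$. Also, $1+kDB\beta^2\ge2\beta\sqrt{kDB}$. The factor multiplying $p_1$ in (6) is therefore at most $1+\frac12\sqrt{DB/k}$ times the factor multiplying $P$. At a minimizer,
$$\sum_{o\in O}(p_o-p_1)\le\tfrac12p_1\sqrt{Bk(n+Bk)}.$$
The right side increases with $n$ and $k$. By Lemma 2, every selectable item thus satisfies
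$$P_k\le p_1\Big(1+\tfrac12\sqrt{B(n/k+B)}\Big).$$
Lemma 1 gives the lower bound.

For the upper bound, put $\kappa=k/n$ and fix $\epsilon>0$. In Lemma 6, take
$$T=\lceil\kappa^{-1/10}\rceil,\quad m=\lfloor n/T^2\rfloor,\quad q=(1+\epsilon)\sqrt{\kappa/B},\quad a=q/T^2.$$
The remaining items form the last layer, so $m'=(1-o(1))n$. As $\kappa\to0$,
$$\frac{am^2}\Lambda=\Theta(\kappa^{-2/5}),\qquad\frac{km'q\,g(-T\delta)}\Lambda\to(1+\epsilon)^2.$$
So (4) holds, and the ratio is at most $(2+o(1))q$. Now let $\epsilon\to0$. If $\sup g=\infty$, the same construction works with every finite value of $B$. ∎

**Proof of Corollary 1.** Use (6) with $B=1$, taking $O$ to be the $k$ best items other than $1$. Then $D=n-1$ and $P_k\le\max\{p_1,P\}$.

Here $Z\le1$, so $\|z\|_2^2\le3$. The function $g$ is $1$-Lipschitz, and $w_{ij}+w_{ji}\le1$. The derivative of $R$ along $z$ is therefore Lipschitz with constant at most $\sum_{i<j}(z_i-z_j)^2\le3n$. A line search along $z$ gives $|\langle z,\nabla R\rangle|\le\sqrt{6n\Delta_i}$.

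The factor multiplying $p_1$ in (6) is at least one. Hence $p_1\ge\gamma P_k-\sqrt{6n\Delta_i}/k$, and Lemma 1 applies. ∎

**Proof of Theorem 4.** All three formulas decrease with $n$. They equal one at $n=2$, where Lemmas 2 and 3(c) prove the claim. For the lower bounds, Lemma 2 lets us assume that $h$ is balanced, item $1$ is on top, and a different item $2$ is best. Let $J$ be the other $m=n-2\ge1$ items.

*Hinge.* We have $\Phi_{21}\ge p_2-p_1$, and $\Phi_{2j}\ge-p_j$ for $j\in J$. The balance of item $2$ gives $p_2\le p_1+\sum_{j\in J}p_j$. By Lemma 3(c), $2p_2\le np_1$. The instance of Theorem 2 with $k=1$ attains this bound.

*Logistic.* Here $y'_j=2-y_j$. Let $y$ be the mean of the $y_j$ over $J$. Apply Lemma 5 with $O=\{2\}$ and
$$z_1=2-y,\qquad z_O=-y,\qquad z_j=2(y_j-y)/n.$$
Then $Z=0$, and the coefficient of $p_j$ is $nz_j-2(y_j-y)=0$. Since $\sum_{j\in J}z_jy_j\ge0$, we obtain
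$$p_1\big(2+my(2-y)\big)\ge p_2(2+my^2).$$
For $r=\sqrt{2/n}$, the AM–GM inequality gives
$$2(1-r)+m(1+r)y^2\ge2y\sqrt{2m(1-r^2)}=2rmy.$$
This rearranges to $2+my^2\ge r(2+my(2-y))$. Hence $p_1\ge rp_2$.

*Smoothed hinge.* Use (6) with $k=B=1$, so that $\beta=Z$ and $D=n-1$. Define $y$ by $Z/m=y/(y+D)$. We have $y_j=Dz_j/(1-z_j)$, and $z\mapsto(z+Z)Dz/(1-z)$ is convex on $[0,1)$. Jensen's inequality bounds the sum in (6) below by $DZy$. Multiplying by $(y+D)/D$ gives
$$p_1(1+Dy)\ge p_2(1+y+my^2).$$
Put $y_0=1/(\sqrt n+1)$ and $r_0=2y_0+y_0^2=1-my_0^2$. This $r_0$ is the claimed ratio. The identity
$$1+y+my^2-r_0(1+Dy)=m(y-y_0)^2$$
shows that $p_1\ge r_0p_2$.

*Matching instances.* Let $A$ be $\{2\}$, $\{1\}$ or $\{1\}\cup J$, with weights $1$, $q$ and $q'$ respectively. Then $p_1/p_2=q+q'$. Give score $u>0$ to items $1$ and $2$, and score $0$ to $J$. With $y=g(u)$ and $y'=g(-u)$, these scores are balanced if
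$$mqy=1-q-q',\qquad(1+q)y=q'y'.\tag{7}$$
For the logistic loss, take $q=q'=r/2$ and $y=r/(1+r)$, where $r=\sqrt{2/n}$. Both equations hold.

For an arbitrary loss, choose $u$ so that $y=y_0$ is a negative subgradient at $u$. Let $y'\ge1$ be a negative subgradient at $-u$. Then (7) has a positive solution, with
$$q=\frac{1-y_0/y'}{my_0+1+y_0/y'}.$$
This value increases with $y'$ and equals $y_0$ at $y'=1$. The selectable item $1$ therefore has ratio $q+q'=1-mqy_0\le r_0$. ∎

**Proof of Corollary 2.** While fewer than half of the items of $O$ have been selected, $P_k\ge(1-\eta)/(2k)$. By the proof of Theorem 1, the next item has expected benefit $\Omega(\rho)(1-\eta)/k$. For small enough $c$, this exceeds $\eta/k$, so the item is an unselected member of $O$. This proves the first claim. The second follows from the instance in the proof of Theorem 1, where $\eta\le2q+Ta=3K\rho$. ∎
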